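# THE APPROXIMATE RANK OF DECISION LISTS BEYOND THE DISCREPANCY BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor in the exponent, how many *arbitrary* real-valued features are needed for their linear combinations to approximate every decision list on $n$ variables pointwise within $1-2^{-t}$. The answer is $(2t)^{\Theta(\sqrt{n/t})}$ for all $1\le t\le n$. Klivans and Sherstov (2010) proved a lower bound of $2^{\Omega(n^{1/3})}$ when $t$ is a small multiple of $n^{1/3}$. Bounds based on discrepancy or the trace norm become trivial once $t\gg n^{1/3}\log n$. For the fixed-order lists of Buhrman, Vereshchagin, and de Wolf, we show that the answer is $2^{\Theta(\sqrt{n/t}+\log n)}$. The same method locates a sharp threshold for halfspaces on the Boolean cube. At error $1-n^{-\kappa n}$, it is classical that $n+1$ features suffice for every constant $\kappa>1/2$, and we prove that $2^{n^{\Omega(1)}}$ are necessary for every constant $0<\kappa<1/2$.

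**Keywords.** Approximate rank, decision lists, margin, outlier removal, communication complexity

**Subject classification.** 68Q17, 68Q32.

## 1. Introduction

Many learning algorithms fix a set of features and then search for a linear combination that fits the data. Their cost depends on the number of features and on how accurately the features represent the target. The *$\epsilon$-approximate rank* of a concept class $\mathcal C$, written $\operatorname{rank}_\epsilon(\mathcal C)$, records the tradeoff between the two. It is the least $r$ for which there are real functions $\phi_1,\dots,\phi_r$ such that every $f\in\mathcal C$ obeys

$$\Big\|f-\sum_{i=1}^r\alpha_i\phi_i\Big\|_\infty\le\epsilon$$

for some reals $\alpha_i$. Concepts take the values $\pm1$, so the error $\epsilon=1$ is trivial.

Klivans & Sherstov (2010) studied this quantity in order to delimit the regression algorithm of Kalai *et al.* (2008). Their theorem on decision lists tolerates a very large error: $2^{\Omega(n^{1/3})}$ features are needed even for $\epsilon=1-2^{-cn^{1/3}}$, where $c>0$ is a small constant. On the other hand, a decision list is a halfspace with weights $2^{O(n)}$, so $n+1$ features achieve error $1-2^{-O(n)}$.

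What happens in between? Decision lists can be realized with margin $2^{-O(n^{1/3}\log n)}$. For this reason the methods of that paper give nothing at error $1-2^{-t}$ with $t\gg n^{1/3}\log n$ (see Section 6). They leave open whether the approximate rank collapses to a polynomial at that point or stays exponential until $t$ is nearly linear. To our knowledge, no superpolynomial lower bound was known even for $t=n^{0.34}$.

**Our results.** We determine the whole tradeoff. Let $\mathrm{DL}_n$ be the class of decision lists on $n\ge2$ variables. The constants implied in the next two theorems are absolute.

THEOREM 1.1 (Decision lists). *For all $1\le t\le n$,*

$$\operatorname{rank}_{1-2^{-t}}(\mathrm{DL}_n)=(2t)^{\Theta(\sqrt{n/t})}.$$

Thus the approximate rank is $2^{n^{\Omega(1)}}$ at error $1-2^{-n^{1-\delta}}$, for every constant $0<\delta<1$. It is polynomial only when $t=\Omega(n)$. At the error considered by Klivans and Sherstov, Theorem 1.1 raises their bound to $2^{\Omega(n^{1/3}\log n)}$ and shows that this is the right order.

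Their proof uses only lists that read the variables in one fixed order. For $S\subseteq\{1,\dots,n\}$, let $f_S(x)=(-1)^i$, where $i$ is the largest element of $S$ with $x_i=1$, and $i=0$ if there is none. Write $\mathrm{OMB}_n$ for this class of *odd-max-bit* functions. Its characteristic matrix is, up to sign, the communication problem of Buhrman *et al.* (2007).

THEOREM 1.2 (Fixed-order lists). *For all $1\le t\le n$,*

$$\operatorname{rank}_{1-2^{-t}}(\mathrm{OMB}_n)=2^{\Theta(\sqrt{n/t}+\log n)}.$$

Our method is precise enough to give a leading constant for the class $\mathrm{HS}_n$ of halfspaces on $\{0,1\}^n$.

THEOREM 1.3 (Halfspaces). *Fix constants $0<\kappa<1/2$ and $0<\alpha<(1-2\kappa)/4$. Then for all large $n$,*

$$\operatorname{rank}_{1-n^{-\kappa n}}(\mathrm{HS}_n)>2^{n^\alpha}.$$

The constant $1/2$ cannot be increased. Every halfspace has integer weights of magnitude at most $n^{n/2}2^{O(n)}$ (Muroga 1971). Hence for $\kappa>1/2$ and large $n$, the features $1,x_1,\dots,x_n$ suffice.

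**Additional applications.** Suppose that a class is realized by unit vectors in $\mathbb R^r$ with margin $2^{-t}$. The inner products then approximate the class within $1-2^{-t}$. Our lower bounds are therefore tradeoffs between dimension and margin. Every embedding of decision lists in polynomial dimension has margin $2^{-\Omega(n)}$. Every embedding of halfspaces in dimension $2^{n^{o(1)}}$ has margin at most $n^{-n/2+o(n)}$, although dimension $2^n$ trivially allows margin $2^{-n/2}$.

Next, consider a quantum protocol without shared entanglement or shared randomness in which one player holds $S$ and the other holds $x$. If $c$ qubits are exchanged, the matrix of acceptance probabilities has rank $2^{O(c)}$ (Buhrman & de Wolf 2001). By Theorem 1.2, computing $f_S(x)$ with probability at least $\frac12+2^{-t}$ requires $c=\Omega(\sqrt{n/t})$. In particular, protocols of cost $O(\log n)$ have bias $2^{-\Omega(n/\log^2n)}$. The discrepancy bound of Buhrman *et al.* gives only $2^{-\Omega(n^{1/3})}$.

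**Our techniques.** Beigel (1994) showed that a low-degree polynomial with the sign of an alternating list must decay geometrically along the list. A matrix of rank $r$ behaves on average like a polynomial of degree $O(\log r)$, but only up to an additive error of $r^{-O(1)}$. His argument therefore stops once the values have dropped by a factor of $r^{O(1)}$.

We restart it. The list is revealed in rounds, from its highest priority downward. In one round, we show that any representation is small on *most* inputs that trigger none of the rules revealed so far. We then discard a few outliers, after which the representation is small on *all* remaining inputs and can be rescaled for the next round. Discarding outliers costs a fixed power of $r$, and a round gains a larger power. The net gains multiply, while the discarded probabilities only add.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and denote the indicator of a set $Y$ by $1_Y$. Logarithms are to base 2. All domains and probability spaces are finite. A *decision list* is a sequence of rules $(\ell_1,a_1),\dots,(\ell_k,a_k)$, where $a_i\in\{-1,1\}$, the tests $\ell_1,\dots,\ell_{k-1}$ are $0/1$-valued literals on distinct variables, and $\ell_k\equiv1$. Its value on $x\in\{0,1\}^n$ is $a_i$ for the least $i$ with $\ell_i(x)=1$.

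**2.1. Feature spaces.** Let $\mathcal C$ be a class of functions $X\to\{-1,1\}$, and let $V$ be a linear space of real functions on $X$. Define

$$W(\mathcal C,V)=\max_{f\in\mathcal C}\ \inf\left\{\frac{\max_X|p|}{\min_X|p|}:\ p\in V,\ fp>0\text{ on }X\right\},$$

with $\inf\varnothing=\infty$. Passing to a subclass or a subdomain increases neither $W$ nor $\dim V$.

PROPOSITION 2.1. *For $t>0$, some space $V$ of dimension $\operatorname{rank}_{1-2^{-t}}(\mathcal C)$ has $W(\mathcal C,V)<2^{t+1}$.*

PROOF. If $\|f-p\|_\infty\le1-2^{-t}$, then $2^{-t}\le fp<2$. □

**2.2. Polynomials.** Call $P:\Sigma^K\to\mathbb R$ *$(d,\xi)$-simple* if it is pointwise within $\xi$ of a sum of functions that each depend on at most $d$ coordinates. An average of $(d,\xi)$-simple functions is $(d,\xi)$-simple. For $z\in\Sigma^K$, $S\subseteq[K]$, and $\sigma\in\Sigma$, let $z^{S\to\sigma}$ be $z$ with the coordinates in $S$ overwritten by $\sigma$. We use Markov's polynomial inequality in the manner of Nisan & Szegedy (1994).

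LEMMA 2.2. *Let $P$ be $(d,\xi)$-simple, and let $2d^2/K\le\gamma\le1$. Then for all $z$ and $\sigma$,*

$$\Big|P(z)-\frac1K\sum_{a=1}^KP(z^{\{a\}\to\sigma})\Big|\le\gamma\max_S|P(z^{S\to\sigma})|+3\xi.$$

PROOF. Let $\tilde P$ be the approximating sum. Put $h(\theta)=\mathbf E\,\tilde P(z^{S\to\sigma})$, where $S$ contains each coordinate independently with probability $\theta$. Then $h$ is a polynomial of degree at most $d$, and $h'(0)=\sum_a(\tilde P(z^{\{a\}\to\sigma})-\tilde P(z))$. Markov's inequality states that $|h'(0)|\le2d^2\max_{[0,1]}|h|$. Divide by $K$ and replace $\tilde P$ by $P$, at a cost of $2\xi+\gamma\xi$. □

**2.3. Random projections.** The upper bounds use the following standard form of the lemma of Johnson & Lindenstrauss (1984); see also Lee & Shraibman (2009).

FACT 2.3. *Let $A=[\langle u_i,v_j\rangle]_{i,j}$ have at most $N$ rows and $N$ columns, where $\|u_i\|\,\|v_j\|\le M$ for all $i,j$. For $0<\delta<M$, some matrix of rank $O(M^2\delta^{-2}\log 2N)$ is entrywise within $\delta$ of $A$.*

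## 3. Outlier removal and iteration

This section reduces lower bounds on $W$ to a statement about a single round.

**3.1. Removing outliers.** We start with a regularized version of the outlier removal lemma of Blum *et al.* (1998) and Dunagan & Vempala (2004).

LEMMA 3.1. *Let $R\ge2$ and $0<\eta<1$. Let $V$ be a space of functions on $X$ with $\dim V\le R$, and let $\nu$ be a distribution on $X$. Then there is a set $Y$ with $\nu(Y)\ge1-\eta$ such that every $p\in V$ obeys*

$$\max_Yp^2\le\frac{R^2}{\eta}\left(\mathbf E_\nu[p^21_Y]+2^{-R}\|p\|_\infty^2\right).$$

PROOF. Restrict $V$ to the support of $\nu$, and let $\phi=(\phi_1,\dots,\phi_r)$ be an orthonormal basis in $L^2(\nu)$. We may assume that $r\ge1$. Put $\tau=2^{-R}$, $\Lambda=R^2/\eta$, and

$$M_Y=\tau I+\sum_{x\in Y}\nu(x)\phi(x)\phi(x)^{\mathsf T}.$$

Start with $Y=\operatorname{supp}\nu$. As long as some $x\in Y$ has $\phi(x)^{\mathsf T}M_Y^{-1}\phi(x)>\Lambda$, delete it. The deletion multiplies $\det M_Y$ by $1-\nu(x)\phi(x)^{\mathsf T}M_Y^{-1}\phi(x)\le e^{-\Lambda\nu(x)}$. At termination,

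$$\tau^r\le\det M_Y\le(1+\tau)^re^{-\Lambda(1-\nu(Y))}.$$

Hence $1-\nu(Y)\le r\ln(1+2^R)/\Lambda\le\eta$. For $p=\langle w,\phi\rangle$ and $x\in Y$, the Cauchy–Schwarz inequality gives

$$p(x)^2\le\Lambda\,w^{\mathsf T}M_Yw=\Lambda\left(\mathbf E_\nu[p^21_Y]+\tau\,\mathbf E_\nu[p^2]\right).\qquad\square$$

**3.2. Multiplying the gains.** In the next theorem, $\omega_i$ is the part of a random concept that is revealed in round $i$, and $g_i$ records the signs that this part dictates.

THEOREM 3.2 (Iteration). *Let $R\ge4$, $\lambda\ge2^{-R/2}$, and $1\le T<R/4$. Let $\omega_1,\dots,\omega_T,Z$ be jointly distributed, with $Z\in X$. For each $i$, let $g_i:X\to\{-1,0,1\}$ be determined by $\omega_1,\dots,\omega_i$. Assume the following.*

*$(*)$ Fix any $i$ and any values of $\omega_1,\dots,\omega_{i-1}$. Assign to each value of $\omega_i$ a function $p_{\omega_i}:X\to[-1,1]$ with $g_ip_{\omega_i}\ge0$, in such a way that these functions span a space of dimension at most $R$. Then*

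$$\mathbf P\big[\,|p_{\omega_i}(Z)|>\lambda\ \big|\ \omega_1,\dots,\omega_{i-1}\big]\le R^{-5}.$$

*Let $X_0\subseteq X$ satisfy $\mathbf P[Z\in X_0]\ge1/2$. Let $\mathcal C$ be a class on $X_0$ such that for every outcome, some $f\in\mathcal C$ has $g_if\ge0$ on $X_0$ for all $i$. Then every space $V$ of functions on $X_0$ with $\dim V\le R$ has*

$$W(\mathcal C,V)\ge(R^2\lambda)^{-T}.$$

PROOF. Extend the functions in $V$ by zero to $X$. Let $\nu_i$ be the law of $Z$ given $\omega_1,\dots,\omega_i$. We define sets $X_0\supseteq X_1\supseteq\dots\supseteq X_T$, with $X_i$ determined by $\omega_1,\dots,\omega_i$. Given $X_{i-1}$, let $V_{i-1}=\{p1_{X_{i-1}}:p\in V\}$. Apply Lemma 3.1 to $V_{i-1}$ and $\nu_i$ with $\eta=1/R$ to obtain a set $Y_i$, and put $X_i=X_{i-1}\cap Y_i$. Then

$$\mathbf P[Z\notin X_T]\le\tfrac12+T/R.$$

Call round $i$ *bad* if some $p\in V_{i-1}$ has $\|p\|_\infty\le1$, $g_ip\ge0$, and $\nu_i(|p|>\lambda)>R^{-4}$. Fix $\omega_1,\dots,\omega_{i-1}$, which fixes $V_{i-1}$. Let $p_{\omega_i}$ be such a function when the round is bad, and zero otherwise. By $(*)$, the round is bad with probability at most $1/R$. Since $\frac12+2T/R<1$, there is an outcome in which no round is bad and $X_T\ne\varnothing$.

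Let $f$ be the concept for this outcome, and let $p\in V$ satisfy $fp>0$ on $X_0$. Put $s_i=\max_{X_i}|p|>0$. Round $i$ is not bad, so $|p|1_{X_{i-1}}$ exceeds $\lambda s_{i-1}$ with $\nu_i$-probability at most $R^{-4}$. The inequality of Lemma 3.1, applied to $p1_{X_{i-1}}$, now gives

$$s_i^2\le R^3\left(\lambda^2s_{i-1}^2+R^{-4}s_i^2+2^{-R}s_{i-1}^2\right)\le2R^3\lambda^2s_{i-1}^2+s_i^2/R.$$

Therefore $s_i\le R^2\lambda s_{i-1}$, and $\min_{X_0}|p|\le s_T\le(R^2\lambda)^Ts_0$. □

## 4. Analysis of a single round

We now construct distributions for which $(*)$ can be verified.

**4.1. Gadgets.** A *gadget of length $m$* consists of an integer $b\ge9$ and finite sets $U_1,\dots,U_m$, called pools. We allow two kinds.

- In a *shared* gadget, the pools are all the same set, of size at least $m+2b^2$.
- In a *split* gadget, the pools are pairwise disjoint, each of size at least $1+2b^2$.

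Let $\Pi$ be the set of sequences $\pi=(\pi(1),\dots,\pi(m))$ of distinct elements with $\pi(j)\in U_j$. Let $\mathcal Y$ be the family of sets $y\subseteq\bigcup_jU_j$ with $|y\cap U_j|=b$ for every $j$. For $\sigma\in\{0,\dots,m\}$, let $\mu_\sigma$ be the uniform distribution on the pairs $(\pi,y)\in\Pi\times\mathcal Y$ such that, for all $j\in[m]$,

$$\pi(j)\in y\iff j=\sigma.$$

In particular, $y$ avoids $\pi$ under $\mu_0$. Below, $L^2$ norms refer to uniform distributions.

LEMMA 4.1. *Both marginals of $\mu_\sigma$ are uniform. The operator $(\Gamma_\sigma\psi)(\pi)=\mathbf E_{\mu_\sigma}[\psi(y)\mid\pi]$ satisfies $\|\Gamma_\sigma\psi\|_2\le b^{-1/4}\|\psi\|_2$ whenever $\psi$ has mean zero.*

The proof is a short coupling argument, given in Appendix A.

We work with $K$ copies of a gadget. For $z\in\{0,\dots,m\}^K$, let $\mu_z=\mu_{z_1}\times\dots\times\mu_{z_K}$, a distribution on $\Pi^K\times\mathcal Y^K$. We write $\mu_{\mathbf 0}$ when $z$ is the zero vector. The next lemma is a form of the passage from matrices to polynomials due to Razborov (2003) and Sherstov (2011).

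LEMMA 4.2. *Let $A$ be a matrix indexed by $\Pi^K\times\mathcal Y^K$, with entries in $[-1,1]$ and rank at most $R^2$. For every integer $d\ge1$, the function $z\mapsto\mathbf E_{\mu_z}A$ is $(d,Rb^{-d/4})$-simple.*

PROOF. Take a singular value decomposition $A(\pi,y)=\sum_is_i\phi_i(\pi)\psi_i(y)$ with $\|\phi_i\|_2=\|\psi_i\|_2=1$. Then $\sum s_i^2=\mathbf E[A^2]\le1$, so $\sum s_i\le R$. Moreover,

$$\mathbf E_{\mu_z}A=\sum_is_i\big\langle\phi_i,(\Gamma_{z_1}\otimes\dots\otimes\Gamma_{z_K})\psi_i\big\rangle.$$

Write $\Gamma_\sigma=J+N_\sigma$, where $J$ maps a function to its mean. By Lemma 4.1, $N_\sigma$ annihilates constants, has range orthogonal to the constants, and has norm at most $b^{-1/4}$. Expand the tensor product as $\sum_{S\subseteq[K]}N_{S,z}$, where $N_{S,z}$ has the factor $N_{z_a}$ for $a\in S$ and the factor $J$ elsewhere.

The operator $N_{S,z}$ depends only on the coordinates of $z$ in $S$. For distinct $S$, these operators have orthogonal ranges, and so do their adjoints. Thus $\sum_{|S|>d}N_{S,z}$ has norm at most $b^{-d/4}$. Dropping these terms changes $\mathbf E_{\mu_z}A$ by at most $Rb^{-d/4}$. □

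**4.2. Inputs that trigger a rule.** For $(\pi,y)\in\Pi^K\times\mathcal Y^K$, let $\operatorname{lev}(\pi,y)$ be the largest $j$ such that $\pi_a(j)\in y_a$ for some $a\in[K]$, or $0$ if there is no such $j$. Under $\mu_z$, this *level* equals $\max_az_a$. Call a matrix $A$ *alternating* if its entries lie in $[-1,1]$ and

$$(-1)^{\operatorname{lev}(\pi,y)}A(\pi,y)\ge0\qquad\text{whenever }\operatorname{lev}(\pi,y)\ge1.$$

No sign is prescribed at level $0$, since those inputs will be decided in later rounds. For the rest of this section, assume that

$$c\ge18,\quad R\ge\max\{40,\,2c\log R\},\quad d=\left\lceil\frac{4(c+1)\log R}{\log b}\right\rceil,\quad\frac{2d^2}{K}\le\gamma\le\frac12.\tag{4.3}$$

The error in Lemma 4.2 is then at most $R^{-c}$. The following is Beigel's argument, run with this error.

LEMMA 4.4. *Let $m\ge2$, and let $A$ be alternating with rank at most $R$. Then every nonzero $z\in\{0,1\}^K$ has*

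$$\mathbf E_{\mu_z}|A|\le\gamma^{m-1}+6R^{-c}.$$

PROOF. Let $P(z)=\mathbf E_{\mu_z}A$, and let $w_j$ be the maximum of $|P|$ on $\{0,\dots,j\}^K$. Fix $1\le j<m$ and $z\in\{0,\dots,j\}^K$. If $z\ne\mathbf 0$, put $\sigma=1+\max_az_a$. If $z=\mathbf 0$, choose $\sigma\in\{1,2\}$ with $(-1)^\sigma P(z)\le0$.

In both cases $\sigma\le j+1$, and $(-1)^\sigma P(z)\le0\le(-1)^\sigma P(z^{\{a\}\to\sigma})$ for all $a$. Lemmas 2.2 and 4.2 give $|P(z)|\le\gamma w_{j+1}+3R^{-c}$. Hence $w_j\le\gamma w_{j+1}+3R^{-c}$. Since $w_m\le1$, we obtain $w_1\le\gamma^{m-1}+6R^{-c}$. Finally, $\mathbf E_{\mu_z}|A|=|P(z)|$ for $z\ne\mathbf 0$. □

**4.3. Inputs that trigger no rule.** At level $0$, a small average could result from cancellation. We exclude this by applying Lemma 4.2 to a normalized square of $A$.

THEOREM 4.5 (One round). *Assume (4.3) and $\gamma^{m-1}\le R^{-c}$. Then every alternating matrix $A$ of rank at most $R$ satisfies*

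$$\mathbf P_{\mu_{\mathbf 0}}\big[\,|A|>R^{15-c}\,\big]\le2R^{-6}.$$

PROOF. Put $\lambda=R^{15-c}$. Let $\rho$ consist of $\pi_a(2),\dots,\pi_a(m)$ and $y_a\setminus U_1$ for all $a$. The law of $\rho$ is the same under every $\mu_z$ with $z\in\{0,1\}^K$. Given $\rho$, what remains in copy $a$ is a gadget of length $1$ with pool $U_1\setminus\{\pi_a(2),\dots,\pi_a(m)\}$, and $\mu_z$ becomes the corresponding distribution for these smaller gadgets. Let $A_\rho$ be the submatrix of $A$ indexed by their rows and columns.

Apply Lemma 3.1 to the row space of $A_\rho$, with the uniform distribution on columns and $\eta=R^{-6}$. Let $Y_\rho$ be the resulting set of columns. For a row $\pi$, put $s(\pi)=\max_{y\in Y_\rho}|A_\rho(\pi,y)|$, and call the row *heavy* if $s(\pi)>\lambda$. Let $\beta$ be the fraction of heavy rows, averaged over $\rho$. Given $\rho$, both marginals of $\mu_{\mathbf 0}$ are uniform. Hence

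$$\mathbf P_{\mu_{\mathbf 0}}[\,|A|>\lambda\,]\le\beta+R^{-6}.\tag{4.6}$$

Define $B_\rho(\pi,y)=A_\rho(\pi,y)^2/s(\pi)^2$ when $\pi$ is heavy and $y\in Y_\rho$, and $B_\rho(\pi,y)=0$ otherwise. Then $0\le B_\rho\le\min\{1,|A_\rho|/\lambda\}$. Also $\operatorname{rank}B_\rho\le R^2$, because $B_\rho$ is the entrywise square of a matrix obtained from $A_\rho$ by scaling rows and columns. By Lemma 4.2, the function

$$Q(z)=\mathbf E_\rho\mathbf E_{\mu_z}B_\rho\qquad(z\in\{0,1\}^K)$$

is $(d,R^{-c})$-simple. For $z\ne\mathbf 0$, Lemma 4.4 gives $Q(z)\le7R^{-c}/\lambda=7R^{-15}$. Lemma 2.2 then gives $Q(\mathbf 0)\le7R^{-15}+\frac12\max Q+3R^{-c}$. It follows that $\max Q\le20R^{-15}$.

The uniform distribution on the entries of $A_\rho$ is a mixture of the $\mu_z$, with weights that do not depend on $\rho$. So the mean entry of $B_\rho$, averaged over $\rho$, is at most $20R^{-15}$. On the other hand, the choice of $Y_\rho$ ensures that

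$$s(\pi)^2\le R^8\,\mathbf E_y\big[A_\rho(\pi,y)^21_{Y_\rho}(y)\big]+R^82^{-R},$$

and $R^82^{-R}\le R^{8-2c}\le\lambda^2/2$. Every heavy row of $B_\rho$ therefore has mean at least $1/(2R^8)$. We conclude that $\beta\le40R^{-7}\le R^{-6}$, and (4.6) completes the proof. □

## 5. Approximate rank of decision lists and halfspaces

Theorems 1.1 and 1.2 follow from Theorems 5.2 and 5.4 below. Theorem 1.3 follows from Theorem 5.6 and Proposition 2.1.

**5.1. Lower bounds for decision lists.** We first treat the lists defined by one long gadget.

THEOREM 5.1. *Fix a gadget of length $L\ge4$. Let $\mathcal L$ be the class of functions $y\mapsto(-1)^{\operatorname{lev}(\pi,y)}$ on $\mathcal Y^K$, where $\pi\in\Pi^K$. Suppose that*

$$R\ge\max\{L,324\},\qquad K\ge4\left\lceil\frac{76\log R}{\log b}\right\rceil^2.$$

*Then $W(\mathcal L,V)\ge2^{L/38}$ for every space $V$ of dimension at most $R$.*

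PROOF. Condition (4.3) holds with $c=18$ and $\gamma=1/2$. Put $m=\lceil18\log R\rceil+1\le19\log R$.

Suppose first that $L<m$, so that $R^{-18}\le2^{1-L}$. We may assume that $V$ sign-represents every function in $\mathcal L$. Choose any such representations, scaled to have maximum absolute value $1$. They form an alternating matrix. By Lemma 4.4, some entry has absolute value at most $7\cdot2^{1-L}$. Hence $W(\mathcal L,V)\ge2^{L-1}/7\ge2^{L/38}$.

Now suppose that $L\ge m$, and put $T=\lfloor L/m\rfloor<R/4$. Draw $(\pi,Z)$ from $\mu_{\mathbf 0}$. For $i\in[T]$, let

$$I_i=\{L-im+1,\dots,L-(i-1)m\},\qquad\omega_i=(\pi_a(j))_{a\in[K],\,j\in I_i}.$$

Let $g_i(y)=(-1)^{\operatorname{lev}(\pi,y)}$ if $\operatorname{lev}(\pi,y)\in I_i$, and $g_i(y)=0$ otherwise. This function is determined by $\omega_1,\dots,\omega_i$.

To check $(*)$, fix $\omega_1,\dots,\omega_{i-1}$. In the split case, also fix the part of $Z$ outside the pools $U_j$ with $j\in I_i$. By symmetry, $(\omega_i,Z)$ now has the distribution $\mu_{\mathbf 0}$ for $K$ copies of a gadget of length $m$. In the shared case, the pool of a copy is the original pool without the $(i-1)m$ revealed elements, and it still has size at least $m+2b^2$. On the inputs of this smaller gadget, the matrix $[(-1)^{L-im}p_{\omega_i}(y)]$ is alternating and has rank at most $R$. Theorem 4.5 yields $(*)$ with $\lambda=R^{-3}$.

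Theorem 3.2, with $X_0=X=\mathcal Y^K$, gives $W(\mathcal L,V)\ge R^T\ge R^{L/(2m)}\ge2^{L/38}$. □

THEOREM 5.2. *For $1\le t\le n$,*

$$\log\operatorname{rank}_{1-2^{-t}}(\mathrm{DL}_n)=\Omega\big(\sqrt{n/t}\,\log2t\big),\qquad\log\operatorname{rank}_{1-2^{-t}}(\mathrm{OMB}_n)=\Omega\big(\sqrt{n/t}+\log n\big).$$

PROOF. Let $r$ be the approximate rank of either class. Both classes contain a constant and a nonconstant function, and both shatter the unit vectors of odd index. Hence $r\ge\max\{2,n/2\}$.

Put $L=\lceil76t\rceil$. For $\mathrm{DL}_n$, take the shared gadget of length $L$ with $b=\lceil\sqrt L\rceil$ and a pool of size $L+2b^2$. For $\mathrm{OMB}_n$, take the split gadget of length $L$ with $b=9$ and pools of size $163$. In either case the gadget has $q=\Theta(t)$ elements in total. Let $K=\lfloor n/(2q)\rfloor$. If $K<16$, then $n/t=O(1)$ and the bound $r\ge\max\{2,n/2\}$ suffices. Assume that $K\ge16$, so that $r\ge16q\ge\max\{L,324\}$.

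Encode $y\in\mathcal Y^K$ by its $Kq$ indicator bits, and set all unused variables to $0$. Each function in $\mathcal L$ is then the restriction of a decision list. In the split case, order the bits by the index $j$ of their pool, and place the $k$th bit at whichever of the positions $2k-1,2k$ has the parity of $j$. Each function in $\mathcal L$ is then the restriction of a member of $\mathrm{OMB}_n$.

By Proposition 2.1, some $V$ of dimension at most $r$ has $W(\mathcal L,V)<2^{t+1}\le2^{L/38}$. So the hypothesis on $K$ in Theorem 5.1 must fail for $R=r$. This means that

$$\frac{76\log r}{\log b}>\frac{\sqrt K}{2}-1\ge\frac{\sqrt K}{4}.$$

Both bounds follow. □

**5.2. Matching upper bounds.** We follow the block decomposition of Klivans & Servedio (2006). As in Podolskii & Proskurin (2022), each block is approximated by means of a polynomial with summable tails, an idea from Sherstov (2020). We add a random projection, arranged so that exact zeros are preserved.

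LEMMA 5.3. *For $k,h\ge1$, there is a space $V_{k,h}$ of functions on $\{0,1\}^k$, of dimension at most $(2k)^{O(1)}(2+k/h)^{O(\sqrt h)}$, with the following property. For every block of at most $h$ consecutive rules of a decision list, some $g\in V_{k,h}$ vanishes wherever no test of the block holds, and elsewhere is within $1/4$ of the output of the first rule whose test holds.*

PROOF. Let $N=\lceil2\sqrt h\rceil$, and let $Q$ be the Chebyshev polynomial defined by $Q(\cos\theta)=\sin(N\theta)/\sin\theta$. It is even or odd. By the three-term recurrence, its coefficients have absolute sum at most $3^N$. Thus

$$F(w)=N^{-4}\,Q\big(\sqrt{1-w/h}\big)^4$$

is a polynomial in $1-w/h$ of degree less than $2N$, with coefficients of absolute sum at most $3^{4N}$. We have $F(0)=1$. Substituting $\sin^2\theta=w/h$ shows that $0\le F(w)\le1/(16w^2)$ for $0<w\le h$. Hence $\sum_{w=1}^hF(w)<1/8$.

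Let $w(x)$ range over the sums of fewer than $h$ literals on distinct variables. There are at most $3^k$ such sums. Put $v_x=(1,(2x_1-1)/\sqrt k,\dots,(2x_k-1)/\sqrt k)$. Then $\|v_x\|^2=2$, and $1-w(x)/h=\langle u_w,v_x\rangle$ for a vector $u_w$ with $\|u_w\|^2\le1+k/(4h)$. Taking direct sums of tensor powers expresses $F(w(x))$ as an inner product of two vectors of norm $(2+k/h)^{O(N)}$, one depending on $w$ and the other on $x$.

By Fact 2.3, there is a space $V'$ of dimension $O(kh^2)(2+k/h)^{O(N)}$ that contains, for each $w$, a function $F_w$ within $1/(8h)$ of $F(w(x))$. Let $V_{k,h}$ be spanned by the products of functions in $V'$ with $1,x_1,\dots,x_k$.

Given a block with rules $(\ell_i,a_i)$, put $w_i=\sum_{j<i}\ell_j$ and $g=\sum_ia_i\ell_iF_{w_i}$. If no test holds, then $g=0$. Otherwise, $w_i$ takes the values $0,1,2,\dots$ at the successive tests that hold. So $g$ differs from the first output by at most $\sum_{w=1}^hF(w)+h/(8h)\le1/4$. □

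THEOREM 5.4. *For $1\le t\le n$,*

$$\operatorname{rank}_{1-2^{-t}}(\mathrm{DL}_n)\le(2t)^{O(\sqrt{n/t})},\qquad\operatorname{rank}_{1-2^{-t}}(\mathrm{OMB}_n)\le n^{O(1)}2^{O(\sqrt{n/t})}.$$

PROOF. Let $s=\max\{1,\lfloor t/2\rfloor\}$ and $h=\lceil(n+1)/s\rceil$. Cut a list $f$ into $s$ consecutive blocks of at most $h$ rules, some possibly empty. Let $g_1,\dots,g_s$ be the functions given by Lemma 5.3, and put $p=\sum_i4^{1-i}g_i$.

If $s=1$, then $\|f-p\|_\infty\le1/4$. Otherwise, fix an input and let $i$ be the first block in which a test holds. The earlier terms vanish, and so

$$4^{-s}\le4^{1-i}\left(\frac34-\frac54\cdot\frac13\right)\le fp\le\frac53.$$

In both cases $\|f-p\|_\infty\le1-2^{-t}$.

For $\mathrm{DL}_n$, all the $g_i$ lie in $V_{n,h}$. The bound follows because $n/h\le t$ and $n=t\cdot(n/t)\le(2t)^{O(\sqrt{n/t})}$. For $\mathrm{OMB}_n$, define the blocks by cutting $n,n-1,\dots,0$ into $s$ fixed intervals of length at most $h$, with $0$ standing for the default rule. Each block then reads a fixed set of at most $h$ variables. So $p$ lies in a fixed sum of $s$ spaces $V_{k,h}$ with $k\le h$. □

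**5.3. Halfspaces.** To reach $n^{n/2}$, we need almost $n$ levels, each of which gains almost $\sqrt n$. We therefore reuse the same $o(n)$ gadget variables in every round. Each level receives a counter that cancels its accidental hits. The counters are mostly zero, and the next lemma stores them linearly in slightly more than one bit each. The construction is in the spirit of the batch codes of Ishai *et al.* (2004).

LEMMA 5.5. *Let $s\ge2$, and let $u:[s]^k\to\mathbb Z_{\ge0}$ have sum at most $k$. Then $u=\sum_{\ell\in\mathcal A}1_\ell-1_S$ for some set $\mathcal A$ of axis-parallel lines in $[s]^k$ and some $S\subseteq[s]^k$.*

PROOF. Write $u$ as a sum of at most $k$ point indicators, at points $v_1,v_2,\dots$. We successively choose lines $\ell_i\ni v_i$ such that $\ell_i\setminus\{v_i\}$ misses all earlier lines.

An earlier line $\ell$ excludes at most one of the $k$ lines through $v_i$. Indeed, if $v_i\in\ell$, then $\ell$ excludes only itself. If $v_i\notin\ell$, then at most one point of $\ell$ differs from $v_i$ in a single coordinate. So a choice always exists. The chosen lines are distinct, and the sets $\ell_i\setminus\{v_i\}$ are disjoint. Let $S$ be the union of these sets. □

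THEOREM 5.6. *Fix $\alpha,\kappa>0$ with $\kappa<\frac12-2\alpha$. For all large $n$, every space $V$ of dimension at most $2^{n^\alpha}$ has $W(\mathrm{HS}_n,V)\ge2n^{\kappa n}$.*

PROOF. Fix $0<\delta<\frac12-2\alpha$ with $(1-\delta)(1-2\delta)(\frac12-2\alpha-\delta)>\kappa$. Put

$$R=2^{n^\alpha},\quad b=16,\quad c=\lceil18/\delta\rceil,\quad d=\lceil(c+1)n^\alpha\rceil,\quad q=\lfloor\sqrt n\rfloor,\quad K=2\lfloor n^{1/2-\delta}\rfloor,$$

$$\gamma=\frac{4d^2}{K},\qquad m=1+\left\lceil\frac{cn^\alpha}{\log(1/\gamma)}\right\rceil,\qquad T=\left\lfloor\frac{(1-2\delta)n}{m}\right\rfloor.$$

Then $\log(1/\gamma)=(\frac12-2\alpha-\delta)\log n+O(1)$ and $m=o(q)$. We use the shared gadget of length $m$ with pool $[q]$. For large $n$, we have $T<R/4$, and Theorem 4.5 applies to any number $K'\ge K/2$ of copies.

*The random concept.* For $(\pi,y)\in\Pi^K\times\mathcal Y^K$, let $h(\pi,y)\in\{0,\dots,K\}^m$ count the hits at each level:

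$$h_j(\pi,y)=|\{a:\pi_a(j)\in y_a\}|.$$

Let $X$ consist of the points $(y,u_1,\dots,u_T)$ with $y\in\mathcal Y^K$ and $u_i\in\{0,\dots,K\}^m$. Choose $\omega_1,\dots,\omega_T\in\Pi^K$ and $y\in\mathcal Y^K$ independently and uniformly, and put $Z=(y,h(\omega_1,y),\dots,h(\omega_T,y))$. Define

$$f(y,u)=\operatorname{sgn}\Big(\frac12+\sum_{i=1}^T\sum_{j=1}^m(-1)^j(K+1)^{(T-i)m+j}\big(h_j(\omega_i,y)-u_{ij}\big)\Big).$$

The nonzero term with the largest exponent determines the sign. Let $g_i=f$ at the points where $i$ is the least index with $u_i\ne h(\omega_i,y)$, and let $g_i=0$ elsewhere. Then $g_i$ is determined by $\omega_1,\dots,\omega_i$.

*Condition $(*)$.* Fix $\omega_1,\dots,\omega_{i-1}$. For uniform $\pi$, the law of $h(\pi,y)$ does not depend on $y$. The components $u_{i+1},\dots,u_T$ of $Z$ are therefore independent of $(\omega_i,y)$, and we fix them too.

Write $\pi=\omega_i$, and let $H$ be the set of copies $a$ in which $\pi_a$ meets $y_a$. For large $n$,

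$$\mathbf P[\,|H|>K/2\,]\le2^K(16m/q)^{K/2}\le2^{-K}\le R^{-6}.$$

Fix $H$ with $|H|\le K/2$, and fix $(\pi_a,y_a)$ for $a\in H$. This fixes the component $u_i$ of $Z$. The remaining copies $(\pi',y')$ have distribution $\mu_{\mathbf 0}$. For *all* values of $(\pi',y')$, define

$$A(\pi',y')=p_\pi\big(y,\ h(\omega_1,y),\dots,h(\omega_{i-1},y),\ u_i,\dots,u_T\big),$$

where $\pi$ and $y$ are completed by the fixed copies. The argument of $p_\pi$ depends only on $y'$, so $\operatorname{rank}A\le R$. Since $h(\pi,y)-u_i=h(\pi',y')$, the constraint $g_ip_\pi\ge0$ makes $A$ alternating. Theorem 4.5 now gives $(*)$ with $\lambda=R^{15-c}$, the total probability being at most $3R^{-6}$.

*Embedding in the cube.* Put $k=\lceil1/\delta\rceil$ and $s=\lceil k/\delta\rceil$. Divide the $mT$ counters $u_{ij}$ into batches of size $s^k$, padding the last batch with zeros. Let $X_0$ be the set of points at which every batch has sum at most $k$.

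Given $y$, any $k+1$ distinct events of the form $\omega_{i,a}(j)\in y_a$ occur together with probability at most $(16/q)^{k+1}$. This is because the sequences $\omega_{i,a}$ are independent and each is sampled without replacement. Hence

$$\mathbf P[Z\notin X_0]\le n\,(16Ks^k/q)^{k+1}=O(n^{1-\delta(k+1)})=o(1).$$

Encode a point of $X_0$ by the $Kq$ indicator bits of $y$ and, for each batch, the indicator bits of a pair $(\mathcal A,S)$ from Lemma 5.5. A batch takes $ks^{k-1}+s^k\le(1+\delta)s^k$ bits. The total is at most $(1+\delta)(1-2\delta)n+o(n)\le n$. Every $u_{ij}$ and every $h_j(\omega_i,y)$ is an integer linear form in these bits. So $f$ on $X_0$ is the restriction of a halfspace.

Theorem 3.2 now yields

$$\log W(\mathrm{HS}_n,V)\ge(c-17)n^\alpha T\ge(1-o(1))(1-\delta)(1-2\delta)\,n\log(1/\gamma).$$

By the choice of $\delta$, this exceeds $\kappa n\log n+1$ for large $n$. □

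## 6. Related work

**Approximate rank and matrix norms.** Klivans & Sherstov (2010) bound approximate rank through discrepancy and the approximate trace norm. The pattern matrix method (Sherstov 2011), combined with Beigel's theorem, extends their bound for decision lists to $2^{\Omega(\sqrt{n/t})}$ when $t$ is at most a small multiple of $n^{1/3}$. In that range, the lower bound of Theorem 1.2 follows from known methods, and Theorem 1.1 adds the factor $\log2t$ in the exponent.

These methods cannot go much further. Every decision list is the sign of an integer polynomial $p$ of degree $O(n^{1/3})$ and weight $2^{O(n^{1/3}\log n)}$ (Podolskii & Proskurin 2022). For $t\ge Cn^{1/3}\log n$ with $C$ a large constant, the functions $2^{-t}p$ approximate the lists within $1-2^{-t}$. Their values are inner products of vectors of norm less than $1$. So the trace norm and factorization norm bounds are trivial on every submatrix, as is the discrepancy bound derived from them.

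**Approximate rank and dimension complexity.** A lower bound on dimension complexity, or sign-rank, holds for all $\epsilon<1$ at once. Such bounds were proved by Forster (2002) and Razborov & Sherstov (2010), and recently for intersections of two halfspaces by Bun & Juvekar (2026). They cannot give our results, because all three of our classes have dimension complexity at most $n+1$.

**Polynomial threshold functions.** Tradeoffs between degree and weight for decision lists are due to Beigel (1994), Klivans & Servedio (2006), Servedio *et al.* (2012), and Podolskii & Proskurin (2022). The last paper runs Beigel's argument on sparse inputs by moving ones from block to block, and our shared gadget reuses its ones in a similar way. In all these works the features are monomials.

**Weights of halfspaces.** Håstad (1994) constructed a halfspace that requires weights $n^{n/2}2^{-O(n)}$ over the features $1,x_1,\dots,x_n$. Theorem 5.6 shows that the leading term in the exponent persists for any $2^{n^{o(1)}}$ features, with a halfspace that necessarily depends on the features. Sherstov (2021) gives halfspace matrices of discrepancy $2^{-\Omega(n)}$, which implies approximate rank $2^{\Omega(n)}$ at error $1-2^{-cn}$ for a small constant $c>0$. That rank bound is larger than the one in Theorem 1.3, but it holds at a smaller error. A sign matrix with $2^n$ columns has discrepancy $2^{-O(n)}$, so discrepancy does not reach the errors in Theorem 1.3.

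## 7. Conclusions and open problems

We have found the approximate rank of decision lists at every error from $1/2$ to $1-2^{-n}$, up to a constant factor in the exponent. Nothing special happens at $t=n^{1/3}$, which is only the point near which norm-based arguments stop working.

Several questions remain. We have not determined the constants in the exponents of Theorems 1.1 and 1.2. Theorem 1.3 identifies the critical value $\kappa=1/2$, but we do not claim that its dependence of $\alpha$ on $\kappa$ is optimal, and the proof requires $\alpha<1/4$. Finally, Theorem 3.2 applies to any concept that can be revealed in order of priority. It would be interesting to find a counterpart for tensors, with a view to tradeoffs between cost and bias in multiparty communication.

## A. Correlation in a gadget

This appendix proves Lemma 4.1. We bound an eigenvalue by a contracting coupling, a method due to M.-F. Chen (see Levin *et al.* 2009, Chapter 13).

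LEMMA 4.1 (Restated). *Both marginals of $\mu_\sigma$ are uniform, and $\|\Gamma_\sigma\psi\|_2\le b^{-1/4}\|\psi\|_2$ whenever $\psi$ has mean zero.*

PROOF. Consider first a shared gadget with a pool of size $q\ge m+2b^2$. Permutations of the pool preserve $\mu_\sigma$ and act transitively on $\Pi$ and on $\mathcal Y$. So the marginals are uniform.

The operator $\Gamma_\sigma^*\Gamma_\sigma$ describes the following step of a Markov chain: given $y$, draw $\pi$ conditionally on $y$, and then draw $y'$ conditionally on $\pi$. This step commutes with permutations of the pool. Let $\psi\ne0$ be an eigenfunction of mean zero, with eigenvalue $\theta\ge0$. It suffices to show that $\theta\le b^{-1/2}$.

Call two $b$-sets adjacent if they differ by the exchange of one element. Let $\Delta$ be the largest change in $\psi$ between adjacent sets. The adjacency graph is connected, so $\Delta>0$. Suppose that $\Delta$ is attained at $y$ and $\tau y$, where $\tau$ transposes $e\in y$ and $e'\notin y$. Take one step from $y$ to $y'$. The sets $y'$ and $\tau y'$ are equal or adjacent, and they are equal if $y'$ contains neither $e$ nor $e'$. Hence

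$$\theta\Delta=\big|\mathbf E[\psi(y')-\psi(\tau y')]\big|\le\Delta\big(\mathbf P[e\in y']+\mathbf P[e'\in y']\big).$$

Given $\pi$, the set $y'$ contains at most one element of $\pi$. It contains each element outside $\pi$ with probability at most $b/(q-m)$. Thus $\mathbf E|y\cap y'|\le1+b^2/(q-m)\le2$. By symmetry among the elements of $y$, we have $\mathbf P[e\in y']\le2/b$. By symmetry among the elements outside $y$, we have $\mathbf P[e'\in y']\le b/(q-b)\le1/b$. Therefore $\theta\le3/b\le b^{-1/2}$, as $b\ge9$.

In a split gadget, $\mu_\sigma$ is a product of $m$ distributions from shared gadgets of length $1$. Its marginals are therefore uniform, and $\Gamma_\sigma$ is the tensor product of the $m$ corresponding operators. Each factor fixes the constants and maps functions of mean zero to functions of mean zero, with norm at most $b^{-1/4}$. The tensor product has the same properties. □
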